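# A short proof of superadditivity in trade-off capacities of quantum channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Zhuang, Hsieh and Shor showed that additivity of some capacity regions of a quantum channel need not extend to regions involving more resources. We give a short proof, with one construction for all cases. Consider the regions C, Q, CE, CQ, QE and CQE, where entanglement is a consumed resource in CE and QE. For each region $T$ in this list, we construct a finite-dimensional channel whose superadditive regions are exactly those involving every resource of $T$. Apart from the dynamic capacity formula and standard entropy inequalities, we use only the known nonadditivity of minimum output entropy and of coherent information. This recovers all the non-implications of Zhu et al., including the one for which they gave conditions but no channel. It also shows that two positive implications quoted in their paper fail in general under its definitions.

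## I. Introduction

The capacity of a classical channel is an optimization over one channel use [1]. For quantum channels, the corresponding formulas can underestimate the capacity. DiVincenzo, Shor and Smolin showed this for quantum communication [2], and Hastings showed it for classical communication [3]. The same issue arises when classical communication (C), quantum communication (Q) and entanglement (E) are traded against one another. The achievable rates then form the dynamic capacity region [4], [5], whose slices are the single and double resource capacities.

Superadditivity in one slice need not be visible in another. Zhu, Zhuang and Shor [6] found a channel with an additive classical capacity and a superadditive CE trade-off. Zhu, Zhuang, Hsieh and Shor [7] extended this to a list of non-implications among the regions. Their method is to switch between a superadditive channel and an additive one that outperforms it on part of the region. They choose the two channels case by case, using strict concavity of trade-off curves, the additivity theorem for Hadamard channels, and a numerical comparison of dephasing and cloning channels. For the claim that additivity of CQ does not imply additivity of CQE, they give sufficient conditions and leave the construction open.

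We keep the switch and remove the need to know any trade-off curve. The dynamic region is described by a function on a triangle of weights, and each smaller region corresponds to a vertex or an edge. By tensoring with three elementary channels, we can add linear functions in three independent directions to this function, with an error of at most two bits. A steep linear function then lets an additive branch win on a chosen edge and lose at a chosen point off that edge. This one observation gives every case.

Several ingredients come from earlier work. The switch is that of [6], [7], which combines ideas from [8] and [9]. The weighted objective is the dynamic capacity formula of Wilde and Hsieh [5]. One of our elementary channels is a finite analogue of a measurement studied by Holevo [10] (see also [11]), which has bounded classical capacity and unbounded entanglement-assisted capacity. What we add is the use of these channels to produce linear offsets. All lemmas are proved here.

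Section II fixes the definitions, and Section III states the theorem. Section IV computes the regions of a switch channel, and Section V gives the construction. The Appendix contains the routine translation from weights to rates.

## II. Preliminaries

All systems are finite-dimensional, logarithms are in base two, and vectors are compared coordinatewise. We use strong subadditivity and its standard consequences freely.

For a channel $\mathcal N_{A'\to B}$, an *ensemble* is a state
$$\sigma_{XAB}=\sum_x p(x)\,|x\rangle\langle x|_X\otimes\mathcal N(\phi^x_{AA'})$$
with each $\phi^x$ pure. It defines a vector $J(\sigma)=(J_C,J_Q,J_E)$ by
$$
\begin{aligned}
J_C&=I(X;B)+I(A\rangle BX)=S(B)-S(AB|X),\\
J_Q&=I(A\rangle BX)=S(B|X)-S(AB|X),\\
J_E&=I(AX;B)=S(B)+S(A|X)-S(AB|X).
\end{aligned}\tag{1}
$$
For a rate triple $z=(C,Q,E)$, put
$$\ell(z)=(\ell_C,\ell_Q,\ell_E)=(C+Q+E,\;Q+E,\;C+2Q).$$

**Theorem 1 (Dynamic capacity [4], [5]).** *Let $\mathcal C^{(1)}_{CQE}(\mathcal N)$ be the set of $z$ such that $\ell(z)\le J(\sigma)$ for some ensemble $\sigma$. The dynamic capacity region is*
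$$\mathcal C_{CQE}(\mathcal N)=\overline{\bigcup_{l\ge1}\tfrac1l\,\mathcal C^{(1)}_{CQE}(\mathcal N^{\otimes l})}.$$

We regard each name in
$$\mathcal R=\{C,\;Q,\;CE,\;CQ,\;QE,\;CQE\}$$
as a set of letters. For $R\ne CQE$, the regions $\mathcal C_R$ and $\mathcal C^{(1)}_R$ are obtained from $\mathcal C_{CQE}$ and $\mathcal C^{(1)}_{CQE}$ by requiring $C,Q\ge0\ge E$ and setting the rates not named in $R$ to zero. These are the slices of [7]. The signs make explicit that CE and QE describe entanglement-assisted communication.

Region $R$ is *additive* for $\mathcal N$ if $\mathcal C_R(\mathcal N)=\mathcal C_R^{(1)}(\mathcal N)$, and *superadditive* otherwise.

Write $S_{\min}(\Psi)$ for the minimum output entropy of a channel, and $Q^{(1)}(\Psi)$ for its maximum coherent information $I(A\rangle B)$ over pure inputs. Like [7], we start from the following results.

**Theorem 2 ([3], [2]).**

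1. *There is a channel $\Psi$ with $S_{\min}(\Psi^{\otimes2})<2S_{\min}(\Psi)$.*
2. *There are a channel $\Psi$ and an integer $k$ with $Q^{(1)}(\Psi^{\otimes k})>kQ^{(1)}(\Psi)$.*

A non-random example for the first statement is given in [12, Theorem 1.1]. A suitable qubit depolarizing channel serves for the second.

**Definition 3.** We use three elementary channels.

- $\mathcal P$ has a one-dimensional input and outputs a qubit in the state $|0\rangle$.
- $\mathcal I$ is the noiseless qubit channel.
- $\mathcal M_d$ measures $\mathbb C^d$ and outputs the result $y\in\{\pm1\}^d$ in a register of dimension $2^d$. Its POVM elements are $2^{-d}|v_y\rangle\langle v_y|$, where $|v_y\rangle=\sum_{t=1}^d y_t|t\rangle$. They sum to the identity because the off-diagonal terms cancel.

## III. Summary of Results

**Theorem 4.** *For every $T\in\mathcal R$ there is a finite-dimensional channel $\mathcal N_T$ such that, for all $R\in\mathcal R$,*
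$$R\text{ is superadditive for }\mathcal N_T\iff T\subseteq R.$$

| Channel | Additive | Superadditive | Covers in [7] |
|---|---|---|---|
| $\mathcal N_C$ | Q, QE | C, CE, CQ, CQE | Sec. V-C |
| $\mathcal N_Q$ | C, CE | Q, CQ, QE, CQE | Sec. V-E |
| $\mathcal N_{CE}$ | C, Q, CQ, QE | CE, CQE | Secs. V-A, V-B, V-G |
| $\mathcal N_{CQ}$ | C, Q, CE, QE | CQ, CQE | Secs. V-D, V-F |
| $\mathcal N_{QE}$ | C, Q, CE, CQ | QE, CQE | |
| $\mathcal N_{CQE}$ | C, Q, CE, CQ, QE | CQE | |

If $T\subseteq R$, then region $T$ is a slice of region $R$ and inherits its additivity. Theorem 4 shows that there are no other implications: additivity of a collection of regions forces additivity of $T$ only when a single member of the collection contains $T$.

### A. Double resources

Additivity of both C and Q implies additivity of none of CE, CQ and QE. For CE and CQ, one may assume that QE is additive as well. This gives every negative entry of [7, Table I].

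That table also quotes, with attribution to [13], the implication from additivity of Q to additivity of QE. Under the definitions above, $\mathcal N_{QE}$ is a counterexample.

### B. Triple resources

All five smaller regions can be additive while CQE is superadditive. This gives every negative entry of [7, Table II], including the case left without a construction.

That table also quotes, from [14], [15], the implication from additivity of CE and CQ to additivity of CQE. Under the definitions above, $\mathcal N_{CQE}$ is a counterexample. The Appendix shows that the violation occurs within the octant $C,Q\ge0\ge E$. Additivity for Hadamard channels is unaffected, since it has a direct proof [5].

## IV. Framework

A *weight* is a probability vector $w=(w_C,w_Q,w_E)$. It is *supported in* $R$ if $w_i=0$ for all $i\notin R$. The vertices of the triangle of weights are denoted $e_C,e_Q,e_E$. Define
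$$h_w(\mathcal N)=\sup_\sigma\,w\cdot J(\sigma).$$

For switch channels, $h_w$ reduces to an optimization over a single input. For a state $\rho_{AB}$ and a channel $\Psi_{A'\to B}$, let
$$
j(\rho)=\big(\log|B|-S(AB),\;\;S(B)-S(AB),\;\;\log|B|+S(A)-S(AB)\big),
$$
$$F_w(\Psi)=\max_{\phi_{AA'}\text{ pure}}w\cdot j(\Psi(\phi)).$$
We may take $|A|=|A'|$, so the maximum is over a compact set and $F_w(\Psi)$ is continuous in $w$.

Each coordinate of $j$ is convex, by concavity of entropy and conditional entropy. The vector $j$ is additive on product states. It is unchanged by a unitary on $B$, and by appending a maximally mixed system to $B$. Moreover,
$$0\le F_w(\Psi)\le2\log|B|.\tag{2}$$
The lower bound follows from a product input, and the upper bound from $S(A)-S(AB)\le S(B)$.

Two vertices give familiar quantities:
$$F_{e_C}(\Psi)=\log|B|-S_{\min}(\Psi),\qquad F_{e_Q}(\Psi)=Q^{(1)}(\Psi).\tag{3}$$
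The second identity is a definition. For the first, measure $A$ in an orthonormal basis, with outcome $Y$. The conditional inputs are pure, so if $B^c$ is the environment of the channel,
$$S(AB)=S(B^c)\ge S(B^c|Y)=S(B|Y).\tag{4}$$
Thus $S(AB)\ge S_{\min}(\Psi)$, and a product input attains equality.

Finitely many channels can always be given common input and output spaces. Let each act on its own tensor factor, discard the other inputs, and fill the other outputs with maximally mixed states. By convexity and invariance of $j$, this changes $F_w$ neither for the channels nor for their tensor products. We do this without further comment.

**Definition 5.** Let $\{\Psi_i\}$ be a finite family of channels with output $B$. Let $\{U_u\}$ be finitely many unitaries on $B$ such that conjugation by a uniformly chosen $U_u$ is completely depolarizing, for example the Heisenberg–Weyl operators. The *twirled switch* of the $\Psi_i$ has an extra input register with basis $|i,u\rangle$ and acts as
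$$\mathcal N(\rho)=\sum_{i,u}U_u\,\Psi_i\big(\langle i,u|\rho|i,u\rangle\big)\,U_u^\dagger .$$

**Lemma 6.** *Let $\mathcal N$ be a twirled switch, and let $D$ be the compact convex hull of the vectors $j(\Psi_i(\phi))$ with $\phi$ pure. Every $J(\sigma)$ is bounded above by a point of $D$, and every point of $D$ equals some $J(\sigma)$. Moreover, for all $l\ge1$,*
$$h_w(\mathcal N^{\otimes l})=\max_{i_1,\dots,i_l}F_w(\Psi_{i_1}\otimes\cdots\otimes\Psi_{i_l}).\tag{5}$$

*Proof.* Since $S(B)\le\log|B|$, Eq. (1) gives
$$J(\sigma)\le\sum_xp(x)\,j(\mathcal N(\phi^x)).$$
Measuring the extra register leaves a pure state on the remaining systems. Hence each $\mathcal N(\phi^x)$ is a mixture of states $U_u\Psi_i(\phi)U_u^\dagger$ with $\phi$ pure. Convexity and unitary invariance of $j$ prove the first claim.

Conversely, draw $(i,\phi)$ from any finite distribution, draw $u$ uniformly and independently, and record all three in $X$. Then $S(B)=\log|B|$, so $J(\sigma)$ is the average of $j(\Psi_i(\phi))$.

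These two claims give (5) for $l=1$. The general case follows because $\mathcal N^{\otimes l}$ is a twirled switch of the product channels, with the product unitaries. ∎

The next lemma identifies region $R$ with the face of the triangle spanned by its letters. Its proof is in the Appendix.

**Lemma 7.** *Let $\mathcal N$ be a twirled switch and $R\in\mathcal R$. Then $R$ is additive for $\mathcal N$ if and only if $h_w(\mathcal N^{\otimes l})\le l\,h_w(\mathcal N)$ for every $l\geq 1$ and every weight $w$ supported in $R$.*

## V. Construction of the Superadditive Channels

### A. Additive channels with almost linear $F_w$

Call an integer vector $r=(r_C,r_Q,r_E)$ *admissible* if $r_C\ge r_Q\ge0$ and $r_E\ge r_C+r_Q$. Equivalently,
$$r=a(1,0,1)+b(1,1,2)+c(0,0,1)$$
for nonnegative integers $a,b,c$. For such $r$, define
$$\mathcal G_r=\mathcal P^{\otimes a}\otimes\mathcal I^{\otimes b}\otimes\mathcal M_{2^c}.$$

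**Lemma 8.** *For every admissible $r$, weight $w$ and channel $\Phi$,*
$$F_w(\mathcal G_r\otimes\Phi)=F_w(\mathcal G_r)+F_w(\Phi),\qquad w\cdot r\le F_w(\mathcal G_r)\le w\cdot r+2.$$

*Proof.* It suffices to prove additivity, and to evaluate $F_w$, for each elementary channel. Product inputs give "$\ge$" in the additivity statement. For the other direction, let $\phi_{AA_1A_2}$ be pure, where $A_1$ enters the elementary channel and $A_2$ enters $\Phi_{A_2\to B}$.

*The channel $\mathcal P$.* It raises the logarithm of the output dimension by one and changes no entropy. It therefore adds exactly $(1,0,1)$ to $j$.

*The channel $\mathcal I$.* Compare $j$ for $\mathcal I\otimes\Phi$ with $j$ for $\Phi$ alone, regarding $AA_1$ as the reference system in the latter. The difference is
$$\big(1,\;S(A_1B)-S(B),\;1+S(A)-S(AA_1)\big)\le(1,1,2).$$
A Bell pair sent through $\mathcal I$ attains $(1,1,2)$. This proves additivity, with $F_w(\mathcal I)=w\cdot(1,1,2)$.

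*The channel $\mathcal M_d$.* Let $q$ be the distribution of the outcome $Y$, and let $\delta=d-H(q)$. The POVM elements have rank one, so each conditional state $\phi^y_{AA_2}$ is pure. Expanding the entropies over $Y$ gives
$$j\big((\mathcal M_d\otimes\Phi)(\phi)\big)=\sum_yq_y\,j(\Phi(\phi^y))+\big(\delta,\;0,\;\delta+S(A)-S(A|Y)\big).$$
By purity and data processing,
$$S(A)=S(A_1)+S(A_2|A_1)\le S(A_1)+S(A_2|Y)=S(A_1)+S(A|Y).$$
The extra vector is therefore at most
$$\big(\delta,\;0,\;\delta+S(A_1)\big).\tag{6}$$
This is exactly the value of $j$ for $\mathcal M_d$ alone on a purification of $\phi_{A_1}$, which proves additivity.

It remains to bound $\delta$. For a pure input $\psi\in\mathbb C^d$ and uniform signs $y_t$,
$$\sum_yq_y^2=2^{-d}\,\mathbb E\Big|\sum_ty_t\psi_t\Big|^4\le3\cdot2^{-d}.$$
Indeed, only terms whose four indices agree in pairs survive the expectation, and each of the three pairings contributes at most $(\sum_t|\psi_t|^2)^2=1$. Hence $H(q)\ge-\log\sum_yq_y^2\ge d-\log3$. Concavity extends this bound to mixed inputs, so $0\le\delta\le2$ always. Since the maximum of $S(A_1)$ is $\log d$, Eq. (6) yields
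$$w_E\log d\le F_w(\mathcal M_d)\le w_E\log d+2.$$
Adding the contributions of the factors of $\mathcal G_r$ finishes the proof. ∎

### B. Proof of Theorem 4

Fix $T\in\mathcal R$. It contains $C$ or $Q$. By Theorem 2 and (3), there are a channel $\Psi$ and an integer $k$ such that $F_w(\Psi^{\otimes k})>kF_w(\Psi)$ at the corresponding vertex. By continuity, we can move slightly away from that vertex and obtain a weight $w^*$ with support exactly $T$ such that
$$F_{w^*}(\Psi^{\otimes k})>kF_{w^*}(\Psi).\tag{7}$$
Let $B$ be the output of $\Psi$.

We will choose admissible vectors $r^0$ and $r^i$, for $i\in T$. Writing $g_i(w)=F_w(\mathcal G_{r^i})$, we require two properties for each $i\in T$:

- **(A1)** $g_i(w)\ge g_0(w)+2\log|B|$ whenever $w_i=0$.
- **(A2)** $g_i(w^*)\le g_0(w^*)$.

Let $\mathcal N_T$ be the twirled switch of $\Psi\otimes\mathcal G_{r^0}$ and the channels $\mathcal G_{r^i}$, $i\in T$. Put $g(w)=\max_{i\in T}g_i(w)$. Lemmas 6 and 8 give
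$$h_w(\mathcal N_T^{\otimes l})=\max_{0\le t\le l}\Big[F_w(\Psi^{\otimes t})+t\,g_0(w)+(l-t)\,g(w)\Big],\tag{8}$$
where $t$ counts the uses of the branch containing $\Psi$, and $F_w(\Psi^{\otimes0})=0$.

*Suppose $T\not\subseteq R$.* Pick $i\in T\setminus R$. Every $w$ supported in $R$ has $w_i=0$, so (2) and (A1) give
$$F_w(\Psi^{\otimes t})+t\,g_0(w)\le t\big(2\log|B|+g_0(w)\big)\le t\,g(w).$$
Thus $h_w(\mathcal N_T^{\otimes l})=l\,g(w)$ for every $l$. By Lemma 7, $R$ is additive.

*Suppose $T\subseteq R$.* Then $w^*$ is supported in $R$. By (2), (A2) and (8),
$$h_{w^*}(\mathcal N_T)=F_{w^*}(\Psi)+g_0(w^*).$$
Taking $t=l=k$ in (8) and using (7),
$$h_{w^*}(\mathcal N_T^{\otimes k})\ge F_{w^*}(\Psi^{\otimes k})+k\,g_0(w^*)>k\,h_{w^*}(\mathcal N_T).$$
By Lemma 7, $R$ is superadditive.

#### Explicit choice of the branches

Set
$$m=\lceil2\log|B|\rceil+2,\qquad n=\Big\lceil\frac{m+2}{\min_{i\in T}w_i^*}\Big\rceil,$$
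$$r^0=n(2,1,5),\qquad r^i=r^0+m(1,1,1)-n\,e_i.$$
The possible vectors $r^i$ are
$$(n+m,\,n+m,\,5n+m),\quad(2n+m,\,m,\,5n+m),\quad(2n+m,\,n+m,\,4n+m).$$
Since $n\ge m$, these and $r^0$ are admissible. Lemma 8 gives
$$\big|\,g_i(w)-g_0(w)-(m-nw_i)\,\big|\le2.$$
If $w_i=0$, then $g_i(w)-g_0(w)\ge m-2\ge2\log|B|$, which is (A1). At $w^*$, we have $g_i(w^*)-g_0(w^*)\le m+2-nw_i^*\le0$, which is (A2). This proves Theorem 4. ∎

## VI. Conclusion

Among the six capacity regions, additivity passes from a region to its slices and in no other way. The double resource regions test only the edges of the triangle of weights, and additive branches can cover any edge that avoids a given superadditive weight. The two inputs in Theorem 2 cannot be avoided, since the cases $T=C$ and $T=Q$ themselves assert nonadditivity of the Holevo information and of the coherent information.

We have not tried to keep the dimensions small. It would be interesting to find low-dimensional examples, especially for $T=QE$ and $T=CQE$.

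## Appendix: Proof of Lemma 7

We first record three facts about ensembles for an arbitrary channel.

1. Since $J_C-J_Q=I(X;B)$ and $J_E-J_C=S(A|X)$, subadditivity and the Araki–Lieb inequality give
$$J_Q\le J_C,\qquad|J_Q|\le J_E-J_C.\tag{9}$$
2. Let $\sigma'$ be obtained from $\sigma$ by measuring $A$ in an orthonormal basis and appending the outcome $Y$ to $X$. Then $J(\sigma')=(\chi,0,\chi)$, where $\chi=I(XY;B)$. Applying (4) for each $x$ gives $\chi\ge J_C(\sigma)$.
3. If two ensembles are mixed and the choice is recorded in $X$, the resulting $J$ is at least the corresponding average. This follows from (1) and concavity of $S(B)$.

**Sufficiency.** Assume the inequalities in the lemma, and let $z\in\mathcal C_R(\mathcal N)$. By Theorem 1 and Lemma 6,
$$w\cdot\ell(z)\le h_w(\mathcal N)=\max_{x\in D}w\cdot x$$
for every $w$ supported in $R$. Project $D$ onto the coordinates in $R$, and consider all vectors lying below a point of the projection. This set is closed and convex, and any linear functional bounded above on it has nonnegative coefficients. The separating hyperplane theorem and Lemma 6 therefore give an ensemble $\sigma$ with
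$$\ell_i(z)\le J_i(\sigma)\quad\text{for all }i\in R.$$
To show $z\in\mathcal C^{(1)}_R(\mathcal N)$, we supply the remaining inequalities, using (9). For $R=CQE$ there are none.

- For $R=CQ$, we have $\ell_E=\ell_C+\ell_Q\le J_C+J_Q\le J_E$.
- For $R=QE$, we have $\ell_C=\ell_Q\le J_Q\le J_C$.
- For $R=Q$, apply the second of these bounds and then the first.
- For $R=C$, we have $\ell(z)=(C,0,C)\le J(\sigma')$.
- For $R=CE$, we have $\ell(z)=(C+E,E,C)$, so we are done if $E\le J_Q$. Otherwise $J_Q<E\le0$. Mix $\sigma$ and $\sigma'$ with probabilities $\theta=E/J_Q\in[0,1)$ and $1-\theta$. The vector of the mixture is at least
$$\theta\,(J_C,\,J_Q,\,J_C-J_Q)+(1-\theta)(J_C,\,0,\,J_C)=(J_C,\,E,\,J_C-E)\ge\ell(z).$$

**Necessity.** Suppose that $w$ is supported in $R$ and that an ensemble $\sigma$ for $\mathcal N^{\otimes l}$ has $w\cdot J(\sigma)>l\,h_w(\mathcal N)$. If $E\notin R$, we may assume $J_Q\ge0$. Indeed, if $J_Q<0$, replacing $\sigma$ by $\sigma'$ decreases neither $J_C$ nor $J_Q$. Now choose $z$ as follows.

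| $R$ | $z$ | $\ell(z)$ |
|---|---|---|
| C | $(J_C,\,0,\,0)$ | $(J_C,\,0,\,J_C)$ |
| Q | $(0,\,J_Q,\,0)$ | $(J_Q,\,J_Q,\,2J_Q)$ |
| CQ | $(J_C-J_Q,\,J_Q,\,0)$ | $(J_C,\,J_Q,\,J_C+J_Q)$ |
| CE | $(J_E,\,0,\,J_C-J_E)$ | $(J_C,\,J_C-J_E,\,J_E)$ |
| QE | $(0,\,\tfrac12J_E,\,J_Q-\tfrac12J_E)$ | $(J_Q,\,J_Q,\,J_E)$ |
| CQE | $\big(J_C-J_Q,\,\tfrac12(J_Q+J_E-J_C),\,\tfrac12(J_Q-J_E+J_C)\big)$ | $(J_C,\,J_Q,\,J_E)$ |

In every row, (9) and $J_E\ge0$ show that $z$ satisfies $C,Q\ge0\ge E$. They also show that $\ell(z)\le J(\sigma)$, with equality in the coordinates belonging to $R$. Hence $z/l\in\mathcal C_R(\mathcal N)$. But $w\cdot\ell(z/l)>h_w(\mathcal N)$, so $z/l\notin\mathcal C^{(1)}_R(\mathcal N)$. ∎
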